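# The Price of Partially Known Transition Probabilities in $L_2$-$L_\infty$ State Estimation for Markovian Jumping Neural Networks under the Weighted Try-Once-Discard Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants depending only on the number of modes, how much $L_2$-$L_\infty$ estimation performance can be lost when some transition probabilities of a Markovian jumping neural network are unknown. The unknown entries are constant, the modes are observed, the disturbances are deterministic, the protocol is fixed, and estimators may use all past data.

Suppose that level $\gamma$ is achievable over $T$ steps for each admissible transition matrix when that matrix is known. We construct one estimator with level $O((\log T)^{\kappa/2})\gamma$ for all these matrices. The integer $\kappa$ is defined combinatorially from the positions of the unknown and zero entries. For every pattern of entries, this order is attained by linear networks whose dimension grows with $T$.

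If the known-matrix estimators achieve level $\gamma$ in a moment of order $p>2$, the loss in mean square is a constant depending only on $p$ and the number of modes, even on the infinite horizon. If instead they forget initial errors at a uniform exponential rate, a moving-window version is exponentially stable, and $T$ is replaced by the window length.

**Keywords:** Markovian jumping neural networks · $L_2$-$L_\infty$ state estimation · Weighted try-once-discard protocol · Partially known transition probabilities

## 1 Introduction

Markovian jumping neural networks (MJNNs) describe networks whose parameters change abruptly among finitely many modes. Their transition probabilities are expensive to identify, so designs often have to work with a matrix in which some entries are missing. This model was developed by Zhang and Boukas for stabilization and filtering [2,3] and refined by Zhang and Lam [4]. Related filters allow bounded, random or time-varying transition probabilities [5–8].

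Estimators for such networks also face limited communication. The weighted try-once-discard (WTOD) protocol gives the channel to the sensor whose reading has changed most since its last transmission [9,10]. Zou and Chen [1] brought the two constraints together. They proposed matrix inequalities for the $L_2$-$L_\infty$ estimation of delayed MJNNs under the WTOD protocol, with transition probabilities that are constant but partly unknown.

This line of work rests on the premise that one can afford to leave the missing entries unmeasured. The criteria of [1–4] cannot test that premise. Their Lyapunov matrices do not depend on the missing entries, so they also cover entries that change at every step. Such criteria can fail even when the constant-entry problem is easy, as Section 4 shows. One can instead estimate the matrix online [11], but an $L_2$-$L_\infty$ bound must hold at all times and must account for rare mode paths. A union bound over transition counts, as in universal coding [12], loses a power of the horizon.

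We compare the best estimator that does not know the missing entries with the best estimators that do. To our knowledge, the order of this gap has not been determined before, even for linear jump systems. The contributions are as follows.

1. On a horizon $T$, any family of known-matrix estimators with a common level can be combined into one estimator that loses a factor $O((\log T)^{\kappa/2})$. The constant depends only on the number of modes. No ergodicity, plant stability or sector condition is assumed (Theorem 1).
2. For every pattern of unknown entries, there are linear networks of growing dimension on which every estimator loses this factor (Theorem 2). The exponent $\kappa$ is at most the number of incomplete rows. It equals $1$ for a completely unknown matrix with at least three modes, and $4$ for the four-mode pattern of [1] with the entries in Section 4.
3. Two results hold on the infinite horizon. The logarithm disappears if the known-matrix estimators control a moment of order $p>2$ (Theorem 3). If they forget initial errors at a uniform exponential rate, a moving window gives stability and performance together (Theorem 4).

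Several ideas are borrowed. Robins and Ritov [13] showed that a sampling law can matter even when its outcome is observed, and logarithmic costs of adaptation go back to Lepskii [14]. Rounding a parameter to its statistical resolution is a device of Le Cam [15] and of two-part coding [16]. Our contraction of cycles resembles the hierarchy of Freidlin and Wentzell [17]. The lower bound was suggested by online load balancing [18], and it uses the classical proof of Hilbert's inequality [19].

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\|W\|^2=\sum_k\|W(k)\|^2$ for a sequence. $\mathbb E_\pi$ is expectation under the transition matrix $\pi$ from a fixed initial mode, and $\|\zeta\|_\pi=(\mathbb E_\pi\|\zeta\|^2)^{1/2}$. Indicators are written $\mathbf 1\{\cdot\}$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$, and the positive constants denoted by $c$, depend only on the number $N$ of modes.

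## 2 Model Description and Lemmas

### 2.1 The MJNNs

Following [1], consider
$$
\begin{aligned}
x(k+1)&=A_{r_k}x(k)+B_{r_k}f(x(k))+C_{r_k}f(x(k-\tau(k)))+D_{1,r_k}w(k),\\
y(k)&=E_{r_k}x(k)+D_{2,r_k}v(k),\\
z(k)&=M_{r_k}x(k).
\end{aligned}\tag{1}
$$
Here $x$ is the neuron state, $y$ is the measurement and $z$ is the signal to be estimated. The activation $f$ is arbitrary. The delay $\tau(k)\in\{0,\dots,\tau\}$ and the disturbance $W=(w,v)\in l_2$ are deterministic. The mode $r_k$ is a homogeneous Markov chain on $\{1,\dots,N\}$.

Some entries of its transition matrix are given. Let $\Pi\neq\varnothing$ be the set of all stochastic matrices with those entries. Row $i$ is *free* if it has at least two unknown entries and their total mass $\beta_i$ is positive. All other rows are determined, and we regard them as known. Let $u$ be the number of free rows.

For a free row $i$, let $U_i$ be the set of pairs $e=(i,j)$ with $\pi_{ij}$ unknown. We write
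$$\pi_e=\beta_i\theta_e\quad(e\in U_i),$$
where $(\theta_e)_{e\in U_i}$ is an arbitrary probability vector.

The directed graph $\mathcal G$ on the modes has the *unknown edges* $\bigcup_iU_i$ and a *known edge* for each known positive entry. For a walk $\sigma=(r_0,\dots,r_k)$ in $\mathcal G$, let $n_e$ count the traversals of $e$. Put
$$
m_i=\sum_{e\in U_i}n_e,\qquad P_\pi(\sigma)=\prod_e\pi_e^{n_e},\qquad P_*(\sigma)=\max_{\pi\in\Pi}P_\pi(\sigma)>0 .
$$

### 2.2 The Protocol

The measurement is split among nodes $y_1,\dots,y_{\mathfrak M}$ with fixed weights $Q_l>0$. At time $k$ the channel is given to
$$
o(k)=\arg\max_l\ (y_l(k)-\bar y_l(k-1))^TQ_l\,(y_l(k)-\bar y_l(k-1)),\tag{2}
$$
with ties resolved by the smallest index. The buffer $\bar y_{o(k)}$ is set to $y_{o(k)}(k)$, and the other buffers are unchanged. The receiver learns $r_k$, $\tau(k)$, $o(k)$ and $y_{o(k)}(k)$.

The upper bounds use only the following property of (1) and (2).

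**(P)** Once the initial conditions, delays and disturbance are fixed, the states, outputs and received data up to time $k$ are functions of $(r_0,\dots,r_k)$ that do not involve $\pi$.

### 2.3 The State Estimator

An estimator $\mathcal E$ is any sequence of maps from the data received up to time $k$ to an estimate $\hat z(k)$. Put $\tilde z=z-\hat z$. For $T\le\infty$, the *level* $\gamma_T(\mathcal E,\pi)$ is the infimum of all $\gamma$ such that, under zero initial conditions,
$$
\sup_{k\le T}\mathbb E_\pi\|\tilde z(k)\|^2\le\gamma^2\|W\|^2\tag{3}
$$
for all initial modes, delays and disturbances. We compare
$$
\gamma_{\rm nom}(T)=\sup_{\pi\in\Pi}\inf_{\mathcal E}\gamma_T(\mathcal E,\pi)
\quad\text{and}\quad
\gamma_{\rm rob}(T)=\inf_{\mathcal E}\sup_{\pi\in\Pi}\gamma_T(\mathcal E,\pi).
$$
The first is the level that can be promised if the missing entries will be measured before the design. The second is the level that can be promised if they will not. Clearly $\gamma_{\rm nom}\le\gamma_{\rm rob}$.

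Our estimator selects a matrix $\hat\pi(\sigma)\in\Pi$ by rounding the square roots of the empirical frequencies. For a free row with $m_i\ge1$, set
$$
j_i=\lceil\log_4m_i\rceil,\qquad
g_e=\Big\lceil2^{j_i}\sqrt{n_e/m_i}\Big\rceil,\qquad
\hat\theta_e=\frac{g_e^2}{\sum_{e'\in U_i}g_{e'}^2}\qquad(e\in U_i).\tag{4}
$$
If $m_i=0$, set $j_i=-1$ and take $\hat\theta$ uniform on $U_i$.

Suppose that a *nominal* estimator $\mathcal E_\psi$, with output $\hat z_\psi$, is given for each $\psi\in\Pi$. The *selection estimator* is
$$
\hat z(k)=\hat z_{\hat\pi(r_0,\dots,r_k)}(k).\tag{5}
$$
The selected nominal estimator is rerun on the stored data.

### 2.4 The Pattern Exponent and Lemmas

A *cycle* is a directed cycle without repeated vertices, and loops count as cycles. To *contract* a set of edges is to delete them and identify the endpoints of each. All other edges are kept, including loops and parallel edges. The vertices of a contracted graph are called *clusters*.

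**Definition 1.** Let $H$ be the set of edges used by some walk in $\mathcal G$.

- A *layering* is a partition $H=L_0\cup L_1\cup\dots\cup L_q$, with $q\ge0$, in which each $L_t$ with $t\ge1$ is a cycle after $L_1\cup\dots\cup L_{t-1}$ has been contracted. The remainder $L_0$ may be empty. We write $\ell(e)=t$ for $e\in L_t$.
- A free row $i$ is *active* if $|U_i\cap H|\ge2$. The edges of $U_i\cap H$ are then also called active.
- Two layers are *linked* if they contain active edges of the same row. The connected components of this relation are called *classes*.
- A class is *floating* if it contains an active edge and contains neither $L_0$ nor $L_1$.

The *pattern exponent* $\kappa$ is the largest number of floating classes in any layering.

This is a maximum over a finite set determined by the known and unknown edges. The layers represent time scales: in a walk of length $k$, the edges of $L_1$ occur about $k$ times and those of $L_0$ occur $O(1)$ times. The likelihood ties the scales of linked layers together. A floating class is therefore a group of rows whose sample size is fixed neither by the horizon nor by the transition matrix.

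**Lemma 1.** Let $h(s,\mu)=s\log(s/\mu)-s+\mu$, with $h(0,\mu)=\mu$, and $h(s,0)=\infty$ for $s>0$. Then
$$
\log\frac{P_*(\sigma)}{P_\pi(\sigma)}=\sum_{i\text{ free}}\ \min_{t\ge0}\sum_{e\in U_i}h(n_e,t\theta_e),\tag{6}
$$
and each minimum is attained at $t=m_i$. For $\mu>0$,
$$
(\sqrt s-\sqrt\mu)^2\le h(s,\mu)\le\frac{(s-\mu)^2}{\mu},\qquad
h(s,\mu)\ge\Big|\log\frac s\mu\Big|-1\quad\text{if }s\ge1.\tag{7}
$$

**Proof.** The likelihood is maximal at $\theta_e=n_e/m_i$. The inner sum in (6) equals $\sum_en_e\log(n_e/(m_i\theta_e))+h(m_i,t)$, which gives (6). The first two inequalities in (7) follow from $\log a\le a-1$, applied to $a=\sqrt{\mu/s}$ and to $a=s/\mu$. For the last one, put $a=\mu/s$. Then $h=s(a-1-\log a)\ge a-1-\log a\ge|\log a|-1$. ∎

Fix a layering. For an unknown edge $e\in U_i\cap H$ outside $L_0$, let $\bar e$ be the edge of $U_i\cap H$ with the smallest positive layer index. We call $\bar e$ the *leading edge* of row $i$. Each such $e\ne\bar e$ defines a *join* between $\ell(\bar e)$ and $\ell(e)$.

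**Lemma 2.**

(a) Every walk of length $k$ has a layering in which $n_e\lesssim1$ on $L_0$, $n_e\gtrsim k$ on $L_1$, and $n_e\lesssim n_{e'}$ whenever $\ell(e)=\ell(e')$.

(b) In every layering the leading edges are unique, and the joins form a forest on $\{1,\dots,q\}$ without loops or repeated edges.

**Proof.** (a) Add an extra edge from $r_k$ to $r_0$ with count $1$. The counts then form a circulation on at most $b=N^2+1$ edges, and the remaining counts still form a circulation after any contraction.

Suppose that the largest remaining count $\mu$ exceeds $b$. The circulation is a positive combination of at most $b$ cycles, so some cycle has all its counts in $[\mu/b,\mu]$. This cycle avoids the extra edge. Take it as the next layer and contract it. When $\mu\le b$, stop and put the remaining original edges in $L_0$. At the first step $\mu\ge k/b$, so all three properties hold.

(b) The edges of $L_t$ start in distinct clusters. Thus $L_t$ contains at most one edge of each row, and leading edges are unique.

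Suppose inductively that the joins on $\{1,\dots,t-1\}$ form a forest, and that the layers of each tree lie in one cluster. A join defined by $e\in L_t$ leads to a layer in the cluster where $e$ starts. The joins from $t$ to earlier layers therefore reach distinct trees and create no cycle. Contracting $L_t$ merges the clusters involved, which completes the induction. ∎

**Lemma 3** (Norris, Peres and Zhai [20, Proposition 1.1]). In a homogeneous Markov chain with $n$ states and any initial state, the first visit to a given state occurs at time $t\ge1$ with probability at most $n/t$.

**Lemma 4.** Fix $\pi\in\Pi$, an initial mode, a length $k\ge1$ and an edge $e$. There is $\bar n_e>0$ such that, for all $s>0$,
$$
\operatorname{Prob}\{n_e\ge s\}\le\bar n_e/s,\qquad
\operatorname{Prob}\{1\le n_e\le s\}\lesssim\sqrt{s/\bar n_e}.
$$

**Proof.** The transitions $(r_t,r_{t+1})$ form a Markov chain with at most $N^2$ states, and $n_e$ counts its visits to $e$ at times $0,\dots,k-1$. Let $R_1,R_2,\dots$ be independent return times to $e$, possibly infinite. Put
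$$V=\min\{n:R_1+\dots+R_n\ge k\},\qquad \bar n_e=\mathbb EV.$$
The strong Markov property gives $\mathbb En_e\le\bar n_e$, and the first bound follows.

Since $\sum_{n\le V}\min(R_n,k)\le2k$, Wald's identity gives $\mathbb E\min(R_1,k)\le2k/\bar n_e$. For the second bound we may assume $1\le s\le\bar n_e/4$. Put $k'=k\sqrt{s/\bar n_e}\le k/2$. If $1\le n_e\le s$, one of two events occurs.

- The first visit lies in $[k-k',k-1]$. By Lemma 3, this has probability at most $2N^2k'/k$.
- The first $\lfloor s\rfloor$ return times after the first visit, each truncated at $k$, sum to more than $k'$. By Markov's inequality, this has probability at most $2ks/(\bar n_ek')$.

Both bounds are $O(\sqrt{s/\bar n_e})$. ∎

## 3 Main Results

We first compare the true likelihood with that of the selected matrix.

**Lemma 5.** If $P_\pi(\sigma)>0$, then
$$
\frac{P_\pi(\sigma)}{P_{\hat\pi(\sigma)}(\sigma)}\lesssim
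\exp\Bigg(-c\sum_{i:\,m_i\ge1}\sum_{e\in U_i}\big(g_e-2^{j_i}\sqrt{\theta_e}\big)^2
-c\sum_{\{e,e'\}}\Big|\log\frac{n_e\theta_{e'}}{n_{e'}\theta_e}\Big|\Bigg),\tag{8}
$$
where the last sum runs over pairs of used unknown edges in the same row.

**Proof.** In row $i$, the numbers $\mu_e=m_ig_e^24^{-j_i}$ are proportional to $\hat\theta_e$ and satisfy $0\le\sqrt{\mu_e}-\sqrt{n_e}\le1$. Hence $h(n_e,\mu_e)\le4$ by (7), and (6) gives $P_{\hat\pi(\sigma)}(\sigma)\gtrsim P_*(\sigma)$.

Next put $h_e=h(n_e,m_i\theta_e)$, so that $P_\pi(\sigma)/P_*(\sigma)=\exp(-\sum_eh_e)$. Since $m_i\ge4^{j_i-1}$, (7) gives
$$
h_e\ge\tfrac18\big(g_e-2^{j_i}\sqrt{\theta_e}\big)^2-\tfrac14,\qquad
h_e+h_{e'}\ge\Big|\log\frac{n_e\theta_{e'}}{n_{e'}\theta_e}\Big|-2 .
$$
Each edge belongs to at most $N$ pairs. Applying each inequality to one half of $\sum_eh_e$ proves (8). ∎

The next lemma transfers any expected cost from known matrices to an unknown one.

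**Lemma 6.** There is a constant $c_N$ such that $\chi_k=c_N(\log(k+2))^{\kappa/2}$ has the following property. Fix $k\ge0$ and $r_0$. For each $\psi\in\Pi$, let $J_\psi$ be a nonnegative function on the walks of length $k$ from $r_0$. Then, for every $\pi\in\Pi$,
$$
\mathbb E_\pi J_{\hat\pi(\sigma)}(\sigma)\le\chi_k^2\,\max_\psi\mathbb E_\psi J_\psi(\sigma),\tag{9}
$$
where the maximum is over the finitely many values of $\hat\pi$.

**Proof.** Give each walk a layering as in Lemma 2(a). For each layer containing an active edge, put $s_t=\lfloor\log\min_{e\in L_t}n_e\rfloor$. The *label* of the walk consists of its layering, these integers $s_t$, and the integers $j_i$ and $(g_e)_{e\in U_i}$ of its active rows.

A label $\alpha$ determines the selected matrix $\psi_\alpha$. Indeed, in an inactive free row, $\hat\theta$ is either uniform or concentrated on the only used edge. Let $\Delta(\alpha)$ be the largest value of $P_\pi(\sigma)/P_{\psi_\alpha}(\sigma)$ among walks with label $\alpha$. Then
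$$
\mathbb E_\pi J_{\hat\pi}\le\sum_\alpha\Delta(\alpha)\,\mathbb E_{\psi_\alpha}J_{\psi_\alpha}.\tag{10}
$$
It suffices to prove $\sum_\alpha\Delta(\alpha)\lesssim(\log(k+2))^\kappa$.

There are $O(1)$ layerings, so fix one. We may assume that all its edges have positive probability under $\pi$, since otherwise $\Delta(\alpha)=0$. Active edges satisfy $\log n_e=s_{\ell(e)}+O(1)$. Lemma 5 therefore gives
$$
\Delta(\alpha)\lesssim
\prod_{i\text{ active}}\prod_{e\in U_i}\exp\!\Big(-c\big(g_e-2^{j_i}\sqrt{\theta_e}\big)^2\Big)
\prod_{\{e,e'\}}\exp\!\Big(-c\Big|s_{\ell(e)}-s_{\ell(e')}-\log\frac{\theta_e}{\theta_{e'}}\Big|\Big).
$$
The first product has sum $O(1)$ over all integers $g_e$, uniformly in the $j_i$ and $\theta$. Given the $s_t$, each $j_i$ has $O(1)$ possible values.

It remains to sum the second product over the $s_t$. In each class containing an active edge, choose a spanning tree of links and discard the other factors, which are at most one. Root the tree at $L_0$ or $L_1$ if the class contains one of them.

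Sum from the leaves towards the root. Each non-root variable contributes $O(1)$, because $\sum_{s\in\mathbb Z}\exp(-c|s-a|)$ is bounded uniformly in $a\in\mathbb R$. By Lemma 2(a), $s_0$ and $s_1$ each have $O(1)$ possible values. The root of a floating class has $O(\log(k+2))$ possible values, and there are at most $\kappa$ floating classes. ∎

The finite-horizon upper bound now follows.

**Theorem 1.** Consider any network (1) under the protocol (2), and let $2\le T<\infty$. If $\gamma_T(\mathcal E_\psi,\psi)\le\gamma$ for every $\psi\in\Pi$, then the estimator (5) has level at most $\chi_T\gamma$ on the horizon $T$ under every $\pi\in\Pi$. In particular,
$$
\gamma_{\rm rob}(T)\lesssim(\log T)^{\kappa/2}\,\gamma_{\rm nom}(T).
$$

**Proof.** Fix the initial mode, the delays, $W$ and $k\le T$. By (P), $J_\psi=\|z(k)-\hat z_\psi(k)\|^2$ is a function of the walk. By hypothesis, $\mathbb E_\psi J_\psi\le\gamma^2\|W\|^2$. Apply Lemma 6. ∎

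The next theorem shows that the exponent is exact for every pattern.

**Theorem 2.** Let $\Pi$, the number of nodes and the protocol weights be arbitrary. For every $T$ that is sufficiently large in terms of $N$, there is a linear delay-free network (1) such that
$$
\gamma_{\rm nom}(\infty)\le1
\qquad\text{and}\qquad
\gamma_{\rm rob}(T)\gtrsim(\log T)^{\kappa/2}.
$$
The network has at most $T^2$ neurons, and every product of $T$ of its matrices $A_i$ is zero.

**Proof.** If $\kappa=0$, take $x(k+1)=w(k)$, $y=0$ and $z=x$. Now let $\kappa\ge1$. We construct a grid of matrices and, for many pairs of them, a walk that is compatible with both. On that walk, the network forces the estimator to confuse two disturbances.

*Step 1: a grid of matrices.* Fix a layering with $\kappa$ floating classes, and a walk $\sigma^0$ with edge set $H$ and counts $n_e^0$. There are finitely many layerings for each $N$, so constants depending on these choices depend only on $N$. For a large integer $\Lambda$, put
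$$\Lambda_0=1,\qquad\Lambda_t=\Lambda^{8(q+1-t)}\quad(1\le t\le q).$$

If a row has an active edge in a floating class, then all its active edges lie in that class, and hence outside $L_0$. Each floating class is therefore a tree of the forest in Lemma 2(b) with at least one join. For $\nu=1,\dots,\kappa$, choose an edge $e_\nu$ defining a join in the $\nu$th floating tree. These edges belong to distinct rows. Put
$$X_\nu=\sqrt{\Lambda_{\ell(\bar e_\nu)}},\qquad Y_\nu=\sqrt{\Lambda_{\ell(e_\nu)}}.$$
Then $Y_\nu\ge\Lambda^4$ and $X_\nu\ge\Lambda^4Y_\nu$.

For $a\in\mathcal A=\{1,\dots,\Lambda\}^\kappa$, give the unknown edges the weights
$$
\varphi_e(a)=
\begin{cases}
(Y_\nu+a_\nu)^2,&e=e_\nu,\\
\Lambda_{\ell(e)},&\text{for other }e\in H,\\
0,&e\notin H.
\end{cases}
$$
Define $\pi(a)\in\Pi$ by taking $\theta$ proportional to $\varphi(a)$ on each $U_i$ that meets $H$, and uniform on the others.

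*Step 2: a walk for each pair.* Call $(a,a')\in\mathcal A^2$ a *pair* if $\delta_\nu=a'_\nu-a_\nu\ge1$ for all $\nu$.

By induction, every cluster is strongly connected by its contracted edges. Thus for each $t\ge1$ there is a cycle $Z_t$ of $\mathcal G$ with $L_t\subseteq Z_t\subseteq L_1\cup\dots\cup L_t$. For $\lambda\in(0,\infty)^q$, define
$$n_e(\lambda)=n_e^0+\sum_{t:\,e\in Z_t}\lambda_t.$$
If $\lambda$ is integral, these are the counts of a walk obtained by inserting cycles into $\sigma^0$.

Given a pair, impose the equation
$$
n_e(\lambda)/n_{\bar e}(\lambda)=\varphi_e(a)/\varphi_{\bar e}(a)\tag{11}
$$
for each join, and one further equation for each tree:

- $n_{\bar e_\nu}(\lambda)=X_\nu^2/\delta_\nu^2$ for the $\nu$th floating tree;
- $\sum_en_e(\lambda)=|L_1|\Lambda_1$ for the tree containing layer $1$;
- $\lambda_t=\Lambda_t$ at one chosen vertex $t$ of each other tree.

To solve these equations, write $\lambda_t=\Lambda_t\exp(\xi_t)$. Let $\xi^*$ equal $-2\log\delta_\nu$ on the $\nu$th floating tree and $0$ elsewhere. On the cube $\|\xi-\xi^*\|_\infty\le1$, for $e\in H\setminus L_0$,
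$$
n_e(\lambda)=\lambda_{\ell(e)}\big(1+O(\Lambda^{-6})\big),\qquad
\sum_{e'}n_{e'}(\lambda)=|L_1|\lambda_1\big(1+O(\Lambda^{-6})\big).
$$
Also $\varphi_e(a)=\Lambda_{\ell(e)}(1+O(\Lambda^{-3}))$ for unknown $e\in H$.

After taking logarithms, the system reads $\mathsf L(\xi-\xi^*)=\varepsilon(\xi)$, where $\varepsilon$ is continuous and $O(\Lambda^{-3})$. The fixed matrix $\mathsf L$ records the differences along the joins and one coordinate in each tree. It is invertible because the joins form a forest. For large $\Lambda$, Brouwer's theorem applied to $\xi\mapsto\xi^*+\mathsf L^{-1}\varepsilon(\xi)$ gives a solution with $\xi=\xi^*+O(\Lambda^{-3})$.

Round this solution $\lambda$ down to integers, and let $\sigma=\sigma(a,a')$ be a resulting walk. It starts at the same mode as $\sigma^0$. Its counts are $n_e=n_e(\lambda)+O(1)$, and its length lies in $[|L_1|\Lambda_1-O(1),\,|L_1|\Lambda_1]$. In particular,
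$$
n_{\bar e_\nu}=\frac{X_\nu^2}{\delta_\nu^2}+O(1),\qquad
n_{e_\nu}=\frac{(Y_\nu+a_\nu)^2}{\delta_\nu^2}+O(1).\tag{12}
$$
Changing $\delta_\nu$ changes the first main term by at least $X_\nu^2/\Lambda^3$. With $\delta_\nu$ fixed, changing $a_\nu$ changes the second by at least $\Lambda^2$. Hence distinct pairs give distinct walks.

*Step 3: likelihood estimates.* We first show that
$$
\min\{P_{\pi(a)}(\sigma),P_{\pi(a')}(\sigma)\}\gtrsim P_*(\sigma).\tag{13}
$$
By (6), it suffices to find in each free row a nonnegative multiple $\mu$ of $\theta$ with $h(n_e,\mu_e)=O(1)$.

Consider $\pi(a)$. In a row with leading edge $\bar e$, take $\mu_e=n_{\bar e}(\lambda)\varphi_e(a)/\varphi_{\bar e}(a)$. There are three cases.

- If $e\in H\setminus L_0$, then (11) gives $\mu_e=n_e(\lambda)\ge1$, so $n_e-\mu_e=O(1)$.
- If $e\in L_0$, then the tree of $\ell(\bar e)$ is not floating. Hence $\mu_e=1+O(\Lambda^{-3})$, while $n_e=n_e^0$.
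- If $e\notin H$, then $\mu_e=n_e=0$.

In a row without a leading edge, take $\mu_e=1$ on $H$ and $\mu_e=0$ elsewhere. In every case (7) gives $h(n_e,\mu_e)=O(1)$. Replacing $\varphi(a)$ by $\varphi(a')$ increases each $\sqrt{\mu_{e_\nu}}$ by exactly $1$ and changes nothing else, so the same bound holds for $\pi(a')$. This proves (13).

Next we show that for each $\pi\in\Pi$ there is $a^\pi\in\mathcal A$ such that, for all pairs,
$$
\frac{P_\pi(\sigma)}{P_*(\sigma)}\lesssim\prod_\nu\exp\Big(-c\,\frac{(a_\nu-a^\pi_\nu)^2}{\delta_\nu^2}\Big).\tag{14}
$$
Let $(\zeta_1,\zeta_2)$ be a unit vector orthogonal to $(\sqrt{\theta_{\bar e_\nu}},\sqrt{\theta_{e_\nu}})$. Put
$$\Psi_\nu(s)=|\zeta_1X_\nu+\zeta_2(Y_\nu+s)|,$$
and let $a_\nu^\pi$ minimize $\Psi_\nu$ on $\{1,\dots,\Lambda\}$. If $|\zeta_2|\ge1/2$, then $2\Psi_\nu(s)\ge\Psi_\nu(s)+\Psi_\nu(a^\pi_\nu)\ge|s-a_\nu^\pi|/2$ on this set. Otherwise $\Psi_\nu(s)\ge\Lambda$, because $X_\nu\ge\Lambda^4Y_\nu$. In both cases $\Psi_\nu(s)\ge|s-a^\pi_\nu|/4$.

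By (7) and (12), the row of $e_\nu$ contributes to (6) at least
$$
\big(\zeta_1\sqrt{n_{\bar e_\nu}}+\zeta_2\sqrt{n_{e_\nu}}\big)^2\ge\frac{\Psi_\nu(a_\nu)^2}{2\delta_\nu^2}-O(1).
$$
These rows are distinct, so (14) follows.

*Step 4: the network.* Give $\sigma(a,a')$ the weight $\varrho_\sigma=\prod_\nu\delta_\nu^{-1}$. The total weight is $\big(\sum_{\delta=1}^{\Lambda-1}(\Lambda-\delta)/\delta\big)^\kappa$. Only $O(1)$ lengths occur, so there is a family $\mathcal F$ of these walks, all of one length $K\le N\Lambda^{8q}$, with
$$
\sum_{\sigma\in\mathcal F}\varrho_\sigma\gtrsim(\Lambda\log\Lambda)^\kappa.\tag{15}
$$

Let $w(k)\in\mathbb R^{\mathcal A}$. For each $\sigma(a,a')=(\sigma_0,\dots,\sigma_K)\in\mathcal F$, introduce states $x_{\sigma,1},\dots,x_{\sigma,K}\in\mathbb R^2$ with
$$
x_{\sigma,1}(k+1)=\mathbf 1\{r_k=\sigma_0\}\begin{bmatrix}w_a(k)\\w_{a'}(k)\end{bmatrix},\qquad
x_{\sigma,t+1}(k+1)=\mathbf 1\{r_k=\sigma_t\}\,x_{\sigma,t}(k)\quad(1\le t<K).
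$$
Put $G_\sigma=\sqrt{\varrho_\sigma/P_*(\sigma)}$. Let every coordinate of every node measure the same scalar $y^\circ$, and define
$$
y^\circ(k)=\sum_{\sigma\in\mathcal F}\mathbf 1\{r_k=\sigma_K\}\,[\,1\ \ {-1}\,]\,x_{\sigma,K}(k),\qquad
z(k)=\sum_{\sigma\in\mathcal F}\mathbf 1\{r_k=\sigma_K\}\,[\,G_\sigma\ \ 0\,]\,x_{\sigma,K}(k).
$$
This is a network (1) with $B_i=C_i=0$ and $D_{2,i}=0$. The protocol always delivers $y^\circ(k)$, and $o(k)$ is a function of $y^\circ(0),\dots,y^\circ(k)$.

Under zero initial conditions, if $k\ge K$ and $(r_{k-K},\dots,r_k)=\sigma(a,a')\in\mathcal F$, then
$$
y^\circ(k)=w_a(k-K)-w_{a'}(k-K),\qquad z(k)=G_\sigma w_a(k-K).
$$
At all other times both outputs vanish.

*Step 5: the level when $\pi$ is known.* Put $d_\nu(a)=1+|a_\nu-a^\pi_\nu|$. *Charge* each $\sigma(a,a')\in\mathcal F$ to whichever of $a$ and $a'$ has the larger value of $\prod_\nu d_\nu$, with ties resolved arbitrarily.

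When the last $K+1$ modes form this walk, output $0$ if it is charged to $a$, and $G_\sigma y^\circ(k)$ if it is charged to $a'$. At all other times output $0$. On the walk $\sigma$, the error is $G_\sigma$ times the charged coordinate of $w(k-K)$.

With $s=|a_\nu-a_\nu^\pi|$, we have
$$
\delta_\nu^{-1}\exp(-cs^2/\delta_\nu^2)\lesssim(\delta_\nu+s)^{-1},\qquad d_\nu(a)+d_\nu(a')\le3(\delta_\nu+s).
$$
Thus (14) gives
$$P_\pi(\sigma)G_\sigma^2\lesssim\prod_\nu\frac1{d_\nu(a)+d_\nu(a')},$$
which is symmetric in $a$ and $a'$. By the charging rule, for each $a\in\mathcal A$,
$$
\sum_{\sigma\text{ charged to }a}P_\pi(\sigma)G_\sigma^2
\lesssim\sum_{a'\in\mathcal A}\prod_\nu\frac{\sqrt{d_\nu(a)/d_\nu(a')}}{d_\nu(a)+d_\nu(a')}
\le\Big(2\int_0^\infty\frac{ds}{\sqrt s\,(1+s)}\Big)^\kappa\lesssim1 .
$$
Here the sum factorizes over $\nu$, each summand decreases in $d_\nu(a')$, and each positive integer arises from at most two values of $a'_\nu$. By the Markov property,
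$$\mathbb E_\pi|\tilde z(k)|^2\lesssim\|w(k-K)\|^2\qquad(k\ge K),\tag{16}$$
and the error is zero for $k<K$. Hence $\gamma_{\rm nom}(\infty)\lesssim1$.

*Step 6: the level when $\pi$ is unknown.* Suppose that an estimator has level $\gamma$ on the horizon $K$ for every $\pi\in\Pi$. Start the chain at the first mode of $\sigma^0$. For each $a\in\mathcal A$, consider two experiments $(a,\pm)$. In them the matrix is $\pi(a)$, the vector $w(0)$ is plus or minus the $a$th unit vector, and all other disturbances vanish. The sum of the $2\Lambda^\kappa$ mean-square errors at time $K$ is at most $2\Lambda^\kappa\gamma^2$.

Along $\sigma(a,a')\in\mathcal F$, the experiments $(a,+)$ and $(a',-)$ give identical data: $y^\circ$ is zero before time $K$, and $y^\circ(K)=1$. Their values of $z(K)$ are $G_\sigma$ and $0$, so their squared errors sum to at least $G_\sigma^2/2$. By (13), this walk contributes $\gtrsim P_*(\sigma)G_\sigma^2=\varrho_\sigma$ to the total. The walks are distinct, so (15) gives
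$$\gamma^2\gtrsim(\log\Lambda)^\kappa.$$

Finally, take $\Lambda=\lfloor(T/N)^{1/(8q)}\rfloor$, and rescale $z$ by a constant so that $\gamma_{\rm nom}(\infty)\le1$. Then $K\le T$ and $\log\Lambda\gtrsim\log T$. There are at most $2\Lambda^{2\kappa}K\le T^2$ neurons, and every product of $K$ state matrices vanishes. ∎

The exponent can be evaluated directly for the main patterns of interest.

**Proposition 1.**

(a) $\kappa\le u$, and $\kappa$ is at most one plus the number of known edges.

(b) If no entry is known and $N\ge3$, then $\kappa=1$.

(c) Suppose that $\mathcal G$ is strongly connected, and that some cycle of known edges can be reached from every mode along known edges. Then $\kappa=u$.

**Proof.** (a) Different floating classes contain active edges of different rows, so $\kappa\le u$.

For the second bound, take any layering, and let its walk visit $N'$ modes. Close the walk by an extra edge, regarded as known. Continue contracting cycles until no edges remain. Each contraction removes one more edge than it removes vertices, so there are $|H|+2-N'$ layers in all.

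The proof of Lemma 2(b) applies to this longer sequence. Its forest has at least $|H\cap\bigcup_iU_i|-N'$ joins. The number of trees is therefore at most two plus the number of known edges in $H$. The original floating classes are still separate trees, and none contains the extra edge. The bound follows.

(b) Part (a) gives $\kappa\le1$. For the walk $1,1,2,2,3,2$, take
$$L_0=\{(1,2)\},\quad L_1=\{(1,1)\},\quad L_2=\{(2,2)\},\quad L_3=\{(2,3),(3,2)\}.$$
The class $\{L_2,L_3\}$ is floating.

(c) Let $L_1$ be the known cycle. While unused edges remain, strong connectivity provides one that starts in the cluster of $L_1$. Follow it, and then follow a simple path of known edges until the cluster is first reached. Take the resulting cycle as the next layer.

This process exhausts $\mathcal G$, whose edges can all be covered by one walk. Each layer has at most one unknown edge, $L_1$ has none, and $L_0$ is empty. Every free row thus gives its own floating class. ∎

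**Remark 1.** A partly known matrix can have a larger exponent than a completely unknown one. Learning an entry cannot increase either $\gamma_{\rm nom}$ or $\gamma_{\rm rob}$, but it can increase their ratio.

**Remark 2.** For the $H_\infty$ index, the supremum in (3) becomes a sum. The lower bound is unchanged, by (16). For the upper bound, define $\Delta(\alpha)$ over walks of all lengths up to $T$ and sum (10) over $k$. The only change is that $s_1$ has $O(\log T)$ values, so $\kappa$ is replaced by $\min\{u,\kappa+1\}$. For the patterns in Proposition 1(c), the worst-case $H_\infty$ loss therefore also has order $(\log T)^{u/2}$.

We now turn to the infinite horizon. The logarithm disappears when the nominal estimators control slightly more than the second moment.

**Theorem 3.** Consider any network (1) under (2), and let $p>2$ and $T\le\infty$. Suppose that, under zero initial conditions,
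$$
\sup_{k\le T}\big(\mathbb E_\psi\|z(k)-\hat z_\psi(k)\|^p\big)^{1/p}\le\gamma\|W\|
$$
for all $\psi\in\Pi$, initial modes, delays and disturbances. Then the estimator (5) has level at most $c_{N,p}\gamma$ on the horizon $T$ under every $\pi\in\Pi$, where $c_{N,p}$ depends only on $N$ and $p$.

**Proof.** In this proof, constants may depend on $p$. The cases $u=0$ and $k=0$ are immediate, so assume $u,k\ge1$. Put $\epsilon=1-2/p$.

Label a walk by $\alpha=(j,g)$, where $j=(j_i)$ ranges over all free rows and $g$ over the rows with $m_i\ge1$. Define $\psi_\alpha$ and $\Delta(\alpha)$ as in Lemma 6. Apply Hölder's inequality on the event that the label is $\alpha$, and then change the measure to $\psi_\alpha$. This gives
$$
\mathbb E_\pi\|\tilde z(k)\|^2\le\gamma^2\|W\|^2\sum_{j}\operatorname{Prob}\{j(\sigma)=j\}^{\epsilon}\sum_g\Delta(j,g)^{2/p},
$$
with probabilities taken under $\pi$.

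The inner sum is $O(1)$ by Lemma 5. A joint probability is at most the geometric mean of its marginals, so
$$
\sum_j\operatorname{Prob}\{j(\sigma)=j\}^\epsilon\le\prod_{i\text{ free}}\ \sum_{t\ge-1}\operatorname{Prob}\{j_i=t\}^{\epsilon/u}.
$$
If $j_i=t\ge0$, then some $e\in U_i$ has $4^{t-1}/N<n_e\le4^t$. By Lemma 4,
$$
\operatorname{Prob}\{j_i=t\}\lesssim\sum_{e\in U_i}\min\Big\{\bar n_e4^{-t},\ \sqrt{4^t/\bar n_e}\Big\}.
$$
Each summand is at most one and decays geometrically on both sides of $t=\log_4\bar n_e$. The $(\epsilon/u)$th powers therefore have sum $O(1)$, uniformly in $k$ and $\pi$. ∎

The design goal in [1] also includes stability from nonzero initial conditions. Call an estimator *restartable* if it accepts the initial buffer and a guess of the initial state segment, and estimates both $z(k)$ and the segment $(x(k),\dots,x(k-\tau))$.

Let $\eta(k)$ be the error in the segment, and let $\eta_0$ be the error of the initial guess. As in [1], one may append the segment itself and the buffer $\bar y(k-1)$ to $\eta(k)$, and their initial values to $\eta_0$. The following theorem and its proof hold with either convention.

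**Theorem 4.** Let $\gamma>0$, $b\ge1$ and $0<\rho<1$. Suppose that for every $\psi\in\Pi$ there is a restartable estimator satisfying
$$
\|\tilde z(k)\|_\psi\le\gamma\|W\|+b\rho^k\|\eta_0\|,\qquad
\|\eta(k)\|_\psi\le b\|W\|+b\rho^k\|\eta_0\|\tag{17}
$$
for all $k$, initial conditions, delays and disturbances. Choose $T\ge1$ so that
$$
2\chi_Tb\rho^T\le\min\{1,\gamma/b\}.\tag{18}
$$
Then, for every $\pi\in\Pi$, Algorithm 1 below has the following properties.

1. If $W=0$, then $\|\eta(k)\|_\pi\le\chi_Tb\,2^{-\lfloor k/T\rfloor}\|\eta_0\|$.
2. Its level on the infinite horizon is at most $2\chi_T\gamma=O((\log(T+2))^{\kappa/2})\gamma$.

**Algorithm 1.** At each time $k$, put $k_0=\max\{0,k-T\}$.

1. Count the transitions in $(r_{k_0},\dots,r_k)$ and compute $\hat\pi$ from (4).
2. Start $\mathcal E_{\hat\pi}$ at time $k_0$ with the buffer $\bar y(k_0-1)$. Use the original guess if $k<T$. Otherwise use the segment estimate stored at time $k-T$.
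3. Run it on the data from times $k_0,\dots,k$. Output its final estimate of $z(k)$, and store its final segment estimate.

**Proof of Theorem 4.** For $k<T$, Lemma 6 gives (17) under $\pi$, with both right-hand sides multiplied by $\chi_T$.

For $k\ge T$, condition on $r_0,\dots,r_{k-T}$. By (P), this fixes the segment, buffer and guess at the start of the window. The modes in the window still form a chain with matrix $\pi$. Apply Lemma 6 conditionally, and then Minkowski's inequality, to obtain
$$
\begin{aligned}
\|\eta(k)\|_\pi&\le\chi_Tb\|W\|+\chi_Tb\rho^T\|\eta(k-T)\|_\pi,\\
\|\tilde z(k)\|_\pi&\le\chi_T\gamma\|W\|+\chi_Tb\rho^T\|\eta(k-T)\|_\pi.
\end{aligned}
$$
By (18), $\chi_Tb\rho^T\le1/2$, which proves the first property. If $\eta_0=0$, induction gives $\|\eta(k)\|_\pi\le2\chi_Tb\|W\|$ for all $k$. Hence
$$\|\tilde z(k)\|_\pi\le\chi_T\big(\gamma+2\chi_Tb^2\rho^T\big)\|W\|\le2\chi_T\gamma\|W\|.$$
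This proves the second property. ∎

**Remark 3.** The proof uses (17) only for the values of $\hat\pi$ on walks of length at most $T$. For fixed $N$, their number is polynomial in $T$. Thus finitely many known-matrix designs certify all of $\Pi$, and these designs need not share a Lyapunov function.

## 4 A Numerical Example

Take the four-mode pattern displayed in [1], with the known entries copied from the matrix used in its simulation:
$$
\pi=\begin{bmatrix}
0.3&?&0.1&?\\
?&?&?&0.2\\
0.1&?&0.5&?\\
?&?&0.1&0.5
\end{bmatrix}.
$$
All four rows are free and $\mathcal G$ is complete. The known loop at mode $3$ is reached along the known paths $1\to3$ and $2\to4\to3$. Proposition 1(c) gives $\kappa=4$, so the worst-case ratio $\gamma_{\rm rob}(T)/\gamma_{\rm nom}(T)$ has order $(\log T)^2$.

To illustrate (4), suppose that the transitions from mode $2$ to modes $1,2,3$ have occurred $30$, $9$ and $1$ times. Then $m_2=40$, $j_2=3$ and $g=(7,4,2)$. The three selected entries are $0.8\cdot(49,16,4)/69$.

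**A loss with two neurons.** Let $D_{1,3}=I$, and let every node measure $y^\circ=x_1-x_2$ in mode $3$ and zero in the other modes. Take
$$
M_2=\sqrt{2.5}\,[\,1\ \ 0\,],\qquad M_3=\sqrt2\,[\,1\ \ 0\,],\qquad M_4=\sqrt{2.5}\,[\,0\ \ 1\,],
$$
and let all other matrices vanish. Write $\pi_{32}=0.4\theta$.

If $\theta$ is known, use $\hat z=\sqrt2\,\theta y^\circ$. Given $r_{k-1}=3$ and $w(k-1)=(w_1,w_2)$, the mean-square error is
$$
\theta w_1^2+(1-\theta)w_2^2+\big((1-\theta)w_1+\theta w_2\big)^2\le w_1^2+w_2^2
$$
by convexity. Hence $\gamma_{\rm nom}(\infty)\le1$.

If $\theta$ is unknown, start in mode $3$ and compare $\theta=1$, $w(0)=(1,0)$ with $\theta=0$, $w(0)=(0,-1)$. An estimator of finite level must return zero when all measurements are zero. Let $s$ be its output when $r_1=3$ and $y^\circ(1)=1$. The two mean-square errors are $1+(\sqrt2-s)^2/2$ and $1+s^2/2$. Their maximum is at least $5/4$, so $\gamma_{\rm rob}(1)\ge\sqrt5/2$.

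**Constant versus time-varying entries.** Now take three neurons with $D_{1,i}=M_i=I$ and
$$
A_1=\begin{bmatrix}0&0&2\\0&0&0\\0&0&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},
$$
and let all other matrices vanish. An impulse survives only while the modes repeat $2,2,1$. Over each period, its expected energy is multiplied by $4\pi_{22}\pi_{21}\pi_{12}$.

For a constant matrix in $\Pi$, this factor is at most $4\cdot0.4\cdot0.4\cdot0.6=0.384$. The zero estimator therefore gives $\gamma_{\rm rob}(\infty)<\infty$. If the unknown entries may change at each step, the factor can be $4\cdot0.8\cdot0.8\cdot0.6=1.536$, and no estimator has a finite infinite-horizon level. Any criterion that also covers time-varying entries must fail for this network.

## 5 Conclusions

With observed modes, deterministic disturbances and a fixed protocol, leaving constant transition probabilities unmeasured raises the achievable $L_2$-$L_\infty$ level by a worst-case factor of order $(\log T)^{\kappa/2}$. The exponent is determined by the pattern of the transition matrix, and one selection rule attains the bound for every network. The factor becomes constant when the nominal designs control a higher moment. Under uniform exponential forgetting, it depends on the window length instead of the horizon.

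These results reduce the robust problem to known-matrix design, which must still be carried out by other means. The dependence of the constants on $N$ has not been optimized. The networks in Theorem 2 have growing dimension and place large output weights on rare mode paths. The worst-case loss for a fixed number of neurons remains open.
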